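# Case-Factor Diagrams for Parsing with Regular Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

A case-factor diagram (CFD) represents the parses of an $n$-word sentence with $O(n^3)$ nodes, using Boolean variables that make local statements about the parse. We ask which nonlocal statements can be added as one more variable when no auxiliary variables are allowed. We answer this for all statements of the form "the tag sequence lies in the regular language $K$". If $K$ satisfies a decidable algebraic identity, polynomial size suffices for every grammar. Otherwise a fixed grammar, depending only on the tag set, requires $n^{\Omega(\log n)}$ nodes, and $n^{O(\log n)}$ nodes suffice for each fixed grammar. The lower bound places no restriction on variable order and follows from a theorem about arbitrary sets of parses. That theorem also shows that hiding one bit of the nonterminal labels, or forbidding factor nodes, can raise the size from cubic to $n^{\Theta(\log n)}$.

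## 1 Introduction

A log-linear parsing model scores a tree by adding up the weights of the statements that are true of it. McAllester, Collins and Pereira [12] give each such statement a Boolean variable and represent the possible truth assignments by a case-factor diagram. Their diagram for a context free grammar has cubic size, and inference is linear in that size. They distinguish CFDs from and/or graphs on the ground that a CFD works directly with variables that mean something about the parse.

Those variables are all local: they name a phrase or one use of a production. A modeler may also want a weight for "some verb precedes some noun" or for "two nouns are adjacent". Each statement adds a single variable, whose value is determined by the others. Does the diagram stay small?

For these two examples the answers differ. The first can be added at polynomial cost, while the second can force $n^{\Theta(\log n)}$ nodes. We show that, in the worst case over grammars, every regular property of the tag sequence behaves in one of these two ways, and that one can decide which. On the polynomial side the property can be settled by a small decision tree before parsing starts. When this is impossible, no way of mixing case and factor nodes achieves polynomial size.

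The obstacle is one of representation. Annotating nonterminals with automaton states [2] gives a cubic and/or graph for any regular property. It also gives a cubic CFD if the annotations receive variables of their own. Our result determines when those variables can be left out.

Several earlier results are close to ours. Amii, Nishino and Yamamoto [1] give experiments and upper bounds for decision diagrams of parse forests. CFDs are a zero-suppressed form of decision-DNNF, for which there are two standard routes to lower bounds. One uses rectangle covers [5], which bound and/or graphs as well. The other uses the quasi-polynomial simulation by read-once branching programs [3]. Neither can give a superpolynomial bound for regular features, since our feasible sets have both cubic and/or graphs and quasi-polynomial branching programs. Calì, Capelli and Razgon [6] prove bounds for structurally restricted decision-DNNF. Berkholz, Mengel and Wilhelm [4] classify the constraint languages that compile efficiently. Our proof borrows an idea from the quasi-polynomial bounds of Razgon [13] and of Hrubeš and Yehudayoff [10]: any sweep through a binary tree must at some moment cut many edges. Their bounds concern branching programs, which have no factor nodes. The new step is to show that a small diagram, even with factor nodes, yields a small family of certificates for the tag sequences it rejects.

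The class of languages on the polynomial side is known from logic. It consists of those definable in two-variable first-order logic with order and modular predicates [7, 11], and we use the identity in the form studied by Kufleitner and Walter [11]. Its connection with decision trees is also known [8, 9]. We prove the facts we need about it, so that no argument below depends on the logical description.

## 2 Case-Factor Diagrams

We recall the definitions of [12]. Logarithms are to base 2.

**Definition 1** *A CFD is an expression $\mathsf{unit}$, $\mathsf{empty}$, $\mathsf{case}(v,D_1,D_2)$ or $\mathsf{factor}(D_1,D_2)$, where $D_1,D_2$ are CFDs. Write $V(D)$ for the set of Boolean variables in $D$. A case expression requires $v\notin V(D_1)\cup V(D_2)$, and a factor expression requires $V(D_1)\cap V(D_2)=\emptyset$. The feasible set $F(D)$ is given by*

$$\begin{aligned}
F(\mathsf{unit})&=\{\overline 0\},\qquad F(\mathsf{empty})=\emptyset,\\
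F(\mathsf{case}(v,D_1,D_2))&=\{\rho[v:=1]:\rho\in F(D_1)\}\cup F(D_2),\\
F(\mathsf{factor}(D_1,D_2))&=\{\rho_1\vee\rho_2:\rho_1\in F(D_1),\ \rho_2\in F(D_2)\}.
\end{aligned}$$

Here $\overline 0$ is the all-false assignment. The *nodes* of $D$ are its distinct subexpressions, and $|D|$ is their number.

A *path* is a sequence of consecutive edges starting at the root. An assignment $\rho$ *follows* a path if the path leaves each case node by the edge that $\rho$ selects, namely the first when $\rho(v)=1$ and the second otherwise. A factor node may be left by either edge. We say that $\rho$ *leads to* a node $E$ if it follows some path ending at $E$. Let $\rho{\downarrow}E$ equal $\rho$ on $V(E)$ and zero elsewhere.

The following exchange property is contained in the appendix of [12].

**Lemma 1** *If $\rho\in F(D)$ leads to $E$, then $\rho{\downarrow}E\in F(E)$. Replacing the values of $\rho$ on $V(E)$ by those of any member of $F(E)$ gives a member of $F(D)$.*

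**Proof:** Use induction on the length of the path, the empty path being trivial. Let $D'$ be its second node. By Definition 1, $\rho{\downarrow}D'\in F(D')$, and replacing this part of $\rho$ by any member of $F(D')$ stays in $F(D)$. Apply the induction hypothesis to $D'$ and $\rho{\downarrow}D'$. ∎

Thus two feasible assignments leading to $E$ may swap their values on $V(E)$. We call the two results their *hybrids at $E$*.

**Lemma 2** *For a variable $v$ and $b\in\{0,1\}$, the set $\{\rho[v:=0]:\rho\in F(D),\ \rho(v)=b\}$ has a CFD on variables in $V(D)\setminus\{v\}$. Its size is at most $|D|$ if $b=0$ and at most $2|D|+1$ if $b=1$.*

**Proof:** For $b=0$, replace each $\mathsf{case}(v,D_1,D_2)$ by $D_2$. For $b=1$, define a companion $E^+$ of each node $E$. If $v\notin V(E)$, let $E^+=\mathsf{empty}$. Otherwise let $\mathsf{case}(v,D_1,D_2)^+=D_1$, and let $\mathsf{case}(v',D_1,D_2)^+=\mathsf{case}(v',D_1^+,D_2^+)$ for $v'\ne v$. In a factor node, replace the child containing $v$ by its companion. By induction, $D^+$ represents the required set. ∎

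## 3 Features as Boolean Variables

Let $G$ be a grammar in Chomsky normal form with $|G|$ productions, and let $x$ be a sentence of $n$ words. Word $i$ lies between *posts* $i$ and $i+1$. As in [12], we identify a parse with a truth assignment to phrase variables "$X_{i,k}$", branch variables "$X_{i,k}\to Y_{i,j}Z_{j,k}$" and terminal variables "$X_{i,i+1}\to x_i$". Section 7 of [12] represents the set of all parses of $x$ by a CFD with $O(|G|n^3)$ nodes.

Fix a finite set $A$ of *tags*. We assume that each nonterminal with a terminal production carries a tag. The *tag string* $w\in A^n$ of a parse lists the tags directly above the words.

**Definition 2** *For $K\subseteq A^*$, extend each parse of $x$ by one variable $z$, which is true exactly when the tag string is in $K$. Let $\mathrm{size}_K(G,n)$ be the maximum, over sentences of at most $n$ words, of the least size of a CFD for the resulting set of assignments.*

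Our lower bounds use a single grammar $G_A$. Its nonterminals are the start symbol $S$, two symbols $L$ and $R$, and the tags themselves. It has one terminal, $\bullet$. For all $Y,Z\in\{S,L,R\}$ and $a,b\in A$, its productions are

$$S\to YZ,\qquad L\to aL\mid ab,\qquad R\to Ra\mid ab,\qquad a\to\bullet .$$

A parse therefore divides the sentence into right-branching and left-branching chunks and combines the chunks freely.

Now let $K$ be regular. Identify two words if exchanging them in any context preserves membership in $K$. The classes form a finite monoid $M$, and we write $\eta(u)$ for the class, or *image*, of $u$. Let $d\ge1$ be least such that $\eta(A^d)=\eta(A^{2d})$. It exists because some power of $\eta(A)$ is idempotent in the finite monoid of subsets of $M$. Then $\eta(A^{jd})=\eta(A^d)$ for all $j\ge1$. The *content* of a word $u$ is the set of pairs $(u_i,\ i\bmod d)$.

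**Definition 3** *$K$ is tame if $\eta(uvu)=\eta(u)$ whenever $\eta(u)$ is idempotent, $d$ divides $|u|$ and $|v|$, and the content of $v$ is contained in that of $u$.*

Tameness is decidable. There are finitely many pairs consisting of an image and a content, and those realized at lengths divisible by $d$ are generated by the words of length $d$.

We can now state the classification.

**Theorem 3** *Let $K\subseteq A^*$ be regular.*

1. *If $K$ is tame, there is a constant $C$, depending only on $K$, such that $\mathrm{size}_K(G,n)=O((|G|n)^C)$ for all $G$.*
2. *For each fixed $G$, $\mathrm{size}_K(G,n)\le n^{2\log n+O(1)}$, even without factor nodes.*
3. *If $K$ is not tame, $\mathrm{size}_K(G_A,n)\ge n^{\Omega(\log n)}$.*

The next three sections prove the three parts in turn.

## 4 CFDs for Tame Features

A tame property can be decided by scanning the tag string a bounded number of times. The induction on content in the following proof is standard in this area [14].

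**Lemma 4** *If $K$ is tame, there is a constant $r$ such that, for every $n$, the image of $w\in A^n$ can be found by adaptive questions "is $w_i=a$?" of which at most $r$ are answered yes.*

**Proof:** In this proof the content of a factor of $w$ is computed from its positions in $w$. Suppose the factor $w_J$ on an interval $J$ is known to have content within a set $C$. We show by induction on $c=|C|$ that $\eta(w_J)$ can be found with a bounded number $r_c$ of yes answers. If $c=0$, the interval is empty.

A *left round* finds the first occurrence in $J$ of each pair in $C$, using at most $c$ yes answers. If some pair is absent, we finish by induction. Otherwise the last of these occurrences ends the shortest prefix with content $C$. Its final letter is known, and the rest of it has smaller content, so induction gives its image. We remove that prefix from the interval. A *right round* is symmetric.

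Perform $N=d|M|$ rounds of each kind. If we have not finished, the original factor has the form

$$u_1\cdots u_N\;y_0\;v_N\cdots v_1,$$

where every $u_i$ and $v_i$ has content $C$ and a known image. It suffices to show that the total image is unchanged when $y_0$ is replaced by another word on the same positions with content in $C$.

Two of the $N+1$ prefixes $u_1\cdots u_i$, $0\le i\le N$, have equal images and equal lengths modulo $d$. The factor between them can be repeated without changing the total image or any residue. Replace it by a power $u$ whose image $e$ is idempotent. On the right, obtain $v$ with idempotent image $f$ in the same way. Both words have content $C$ and length divisible by $d$.

Let $y$ and $y'$ be the words between $u$ and $v$ before and after the replacement of $y_0$. Let $g$ be a prefix of $v$ such that $d$ divides $|y|+|g|$. The word $y'vg$, started at the same residue as $u$, has content in $C$. So does $guy$, started at the same residue as $v$. Tameness gives $e\,\eta(y'vg)\,e=e$ and $f\,\eta(guy)\,f=f$. Hence

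$$e\,\eta(y)f=e\,\eta(y')f\,\eta(g)\,e\,\eta(y)f=e\,\eta(y')f .$$

We may therefore take $r_c=2N(c+r_{c-1})$ and $r=r_{d|A|}$. ∎

**Proof of Theorem 3, part 1:** Implement each question by casing in turn on the terminal variables at position $i$ that carry tag $a$. Skip variables already tested, and end a branch with $\mathsf{empty}$ as soon as no parse fits its answers. This gives a tree of depth at most $|G|n$, in which each surviving branch has at most $r$ true variables. It has $O((|G|n)^{r+1})$ nodes.

At each surviving leaf the value of $z$ is known. Attach the cubic CFD for all parses, conditioned on the answers by Lemma 2. Conditioning multiplies its size by $O(2^r)$. If $z$ is true, enclose the result $D$ in $\mathsf{case}(z,D,\mathsf{empty})$. ∎

## 5 CFDs without Factor Nodes

For an arbitrary regular feature we can parse sequentially, keeping the unfinished phrases on a stack.

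**Proof of Theorem 3, part 2:** A state consists of a stack of disjoint phrases, together with the image of the tags on each maximal interval that they do not cover. The initial stack holds "$S_{1,n+1}$".

The diagram for a state first requires the top phrase variable to be true. If the phrase has several words, it then cases on the branch variables of that phrase. Each branch replaces the phrase by its two children, with the shorter on top. If the phrase has one word, the diagram requires its terminal variable, pops the phrase, and multiplies the image of its tag with the neighboring images. A phrase with no applicable production leads to $\mathsf{empty}$.

When the stack is exhausted, the image of the whole tag string is known, and we end with $\mathsf{case}(z,\mathsf{unit},\mathsf{empty})$ or with $\mathsf{unit}$. No tested variable recurs, since later phrases lie strictly inside the current span or are disjoint from it.

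While a phrase of length $\ell$ is on top, at most $\log(n/\ell)$ others are waiting. There are thus at most $(O(|G||M|n^2))^{\log n+2}$ states, and each contributes $O(|G|n)$ nodes. ∎

## 6 Lower Bounds for CFDs

A *box* is a set $B_1\times\cdots\times B_n$ with each $B_i\subseteq A$. A *skeleton* is a parse under $G_A$ with its tags erased. Any skeleton $t$ on $n$ words and any $w\in A^n$ combine into a parse $\rho(t,w)$. The next theorem makes no regularity assumption.

**Theorem 5** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for each $A$ and all sufficiently large $n$. Let $P$ be any set of parses of $\bullet^n$ under $G_A$ that is represented by a CFD with at most $n^{c\log n}$ nodes. Then, for some skeleton $t$, the set $\{w:\rho(t,w)\notin P\}$ is a union of at most $2^{n^{1/2+\varepsilon}}$ boxes.*

The proof is in the appendix. To apply it we need one more fact about words.

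**Lemma 6** *Suppose $K$ is regular and not tame. Then for $K'=K$ or for $K'=A^*\setminus K$, and for all $n$ in some infinite arithmetic progression, writing $K'\cap A^n$ as a union of boxes requires $2^{\Omega(n)}$ boxes.*

**Proof:** Take $u,v$ violating Definition 3, and put $e=\eta(u)$ and $y=uvu$. Let $W$ be the set of words of length $|y|$ with image $e$. Then $y\notin W$.

For each position $i$, however, some word in $W$ agrees with $y$ at $i$. Indeed, a copy of $u$ can be placed within the positions of $y$, at an offset divisible by $d$, so that it has the letter $y_i$ at $i$. This is immediate when $i$ is in one of the outer copies of $u$, and follows from the condition on contents when $i$ is in $v$. The remaining gaps have lengths divisible by $d$. By the choice of $d$, each nonempty gap can be filled with a word of image $e$.

Since $\eta(y)\ne e$, there are words $p,p'$ such that exactly one of $pup'$ and $pyp'$ is in $K$. Let $K'$ be the side containing $pup'$. All $|W|^m$ words $p\,w^{(1)}\cdots w^{(m)}p'$ with $w^{(j)}\in W$ lie in $K'$. Replacing any one $w^{(j)}$ by $y$ gives a word outside $K'$.

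Consider a box inside $K'$ that contains one of these words. In each of the $m$ segments it must exclude a letter of $y$ at its position, and hence exclude a member of $W$. It therefore contains at most a fraction $(1-1/|W|)^m$ of the words. ∎

**Proof of Theorem 3, part 3:** Take $K'$ and a large $n$ from Lemma 6. Conditioning on $z$ gives a CFD of size at most $2\,\mathrm{size}_K(G_A,n)+1$ for the parses whose tag strings are outside $K'$. For every skeleton, the rejected strings are exactly $K'\cap A^n$. By Theorem 5 with $\varepsilon=1/4$, this CFD has more than $n^{c\log n}$ nodes. The bound extends to all large $n$ because $\mathrm{size}_K$ is nondecreasing. ∎

We give three further applications, all with $A=\{a,b\}$.

**Hidden Labels.** Let $P$ consist of the parses with an even number of $a$'s. Split each of $S,L,R$ into two nonterminals that record the parity below them. The parses of the refined grammar, started from the even copy of $S$, correspond one-to-one with $P$ and have a cubic CFD. A box containing only odd strings is a single string, so covering them takes $2^{n-1}$ boxes. Over the unrefined variables, the least CFD for $P$ therefore has $n^{\Theta(\log n)}$ nodes.

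**The Value of Factor Nodes.** Suppose $D$ represents all parses of $\bullet^n$ under $G_A$ and has no factor nodes. Two copies of $D$ can track the parity of the true terminal variables with tag $a$, and so represent the set $P$ above. Together with Section 5, this shows that the least size of such a $D$ is $n^{\Theta(\log n)}$. This quantifies the advantage over binary decision diagrams asserted in [12], even when the order of the tests may vary from path to path.

**Requiring and Forbidding a Pattern.** The parses whose tag strings avoid the factor $aa$ have a cubic CFD. Let each subproblem record the tags of its first and last words, already tested, and test the tags next to a split before factoring. The parses that contain $aa$ need $n^{\Theta(\log n)}$ nodes. A box avoiding $aa$ has at most $2^{\lceil n/2\rceil}$ members, whereas there are $\Omega(1.6^n)$ strings to cover.

## 7 Conclusions

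We have determined which regular properties of the tag string can be added to a parsing CFD as a single variable at polynomial cost for every grammar. They are exactly the tame ones. Every other regular property has worst-case cost $n^{\Theta(\log n)}$, although auxiliary variables would reduce this to cubic.

Two related classifications are not settled here. One concerns hard constraints, where only the parses satisfying the property are kept. Theorem 5 gives a necessary condition for polynomial size, and the last example shows that tameness is no longer necessary. The other concerns regular properties of the whole tree.

## Appendix: Proof of Theorem 5

We construct many skeletons that differ only in the positions of their chunk boundaries. A node of a small diagram cannot, for a suitably chosen skeleton, remember many of these positions. This limits how often the set of unprocessed chunks can change along a path. Each rejected string then has a certificate described by few nodes.

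Choose $0<\delta<1/3$ with $(11/(3\delta))^{3\delta}\le2^{\varepsilon/2}$, and put

$$c=\delta/10,\quad h=\lfloor\tfrac12\log n\rfloor,\quad m=2^h-1,\quad q=\lfloor n/m\rfloor-3,\quad k=\lfloor\delta h\rfloor .$$

Let $F(D)=P$ and $|D|\le n^{c\log n}$. For large $n$ we have $q\ge n^{1/3}$ and $k\ge(\delta/3)\log n$, so $|D|<q^k$.

Divide the sentence into $m$ consecutive *zones* of $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ words. Each has at most $3\sqrt n$ words. In each zone designate $q$ posts that are at least two words from both ends. Choosing one of them as the *pivot* $s_j$ splits zone $j$ into two halves.

Let $T$ be the complete binary tree with $h$ levels, with vertices numbered $1,\dots,m$ in preorder. The spans $(s_j,s_l)$, for $j$ the parent of $l$, do not cross. Indeed, a vertex strictly between $j$ and $l$ has all its descendants before $l$. We can therefore fix one binary bracketing of the $2m$ half-zones that contains all these spans.

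For a pivot vector $s$, let $t_s$ be the skeleton in which each left half is an $L$-chunk, each right half is an $R$-chunk, and the chunks are combined by $S$-phrases according to the fixed bracketing. We call the parses $\rho(t_s,w)$ *standard*.

**Lemma 7** *A parse is standard if each of its true branch variables is true in some standard parse.*

**Proof:** Replace every post strictly inside zone $j$ by a single symbol for that zone. Each $S$-branch of a standard parse becomes a branch of the fixed bracketing, including the labels of its children. A phrase of that bracketing has only one branch. By induction from the root, the $S$-branches of the given parse reproduce the bracketing. Each zone is thus an $L$-chunk followed by an $R$-chunk, meeting at a designated post. The grammar forces the shapes of the chunks. ∎

The *$j$-variables* of a standard parse are the following true variables:

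- the phrase variables labeled $L$ or $R$ in zone $j$, and the branch variables that expand them;
- the phrase variables labeled $S$ that have $s_j$ as an endpoint.

Each of them determines $s_j$: any standard parse in which it is true has that pivot. We single out the phrase variable of the whole left half of zone $j$ as the *anchor* of the zone.

Say that a node $E$ *fixes* zone $j$ if all standard parses in $P$ that lead to $E$ have the same pivot $s_j$.

**Lemma 8** *Suppose a standard parse $\rho\in P$ leads to $E$ and has one $j$-variable in $V(E)$ and another outside $V(E)$. Then $E$ fixes zone $j$.*

**Proof:** Let $\rho'\in P$ be standard and lead to $E$. The two hybrids of $\rho$ and $\rho'$ at $E$ are in $P$ by Lemma 1, and are standard by Lemma 7. Each retains a $j$-variable of $\rho$, so each has the pivot of $\rho$ in zone $j$. One of them also retains the anchor of $\rho'$ in that zone. Hence $\rho$ and $\rho'$ have the same pivot there. ∎

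The next lemma concerns only $T$. A set of vertices *cuts* an edge if it contains exactly one endpoint.

**Lemma 9** *Let $1\le\kappa\le h$. A decreasing chain of vertex sets of $T$, each cutting at most $\kappa$ edges, has at most $2h(11h/\kappa)^\kappa+2$ distinct members.*

**Proof:** Let $T_u$ be the subtree rooted at $u$. Let $\lambda(u)$ be the largest number of edges of $T_u$ cut by one member of the chain. This value cannot increase from parent to child.

Suppose three descendants $u_1,u_2,u_3$ of $u$ at the same depth have value $\lambda(u)\ge1$. Number them so that their maxima are attained at members $I_1\supseteq I_2\supseteq I_3$. Then $T_{u_1}$ has a vertex outside $I_2$, and $T_{u_3}$ has a vertex inside $I_2$. The path between these vertices lies in $T_u$ and avoids $T_{u_2}$. So $I_2$ cuts at least $\lambda(u)+1$ edges of $T_u$, a contradiction. Hence at most two descendants of $u$ at any depth share its positive value.

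To count the vertices of positive value, divide the path from the root to such a vertex into at most $\kappa$ runs of constant value. There are $h$ choices for the final depth. There are at most $\sum_{i\le\kappa}\binom hi\le(2.72\,h/\kappa)^\kappa$ choices for the depths at which new runs start. Given these, each run has at most two possible first vertices, and then at most two possible last vertices. So at most $h(11h/\kappa)^\kappa$ vertices have positive value.

Every edge that is ever cut has its upper endpoint among these vertices. Deleting all such edges leaves at most $2h(11h/\kappa)^\kappa+1$ components, and each member of the chain is a union of components. ∎

Let $\Lambda$ be the integer part of this bound for $\kappa=3k$. The function $(11h/\kappa)^\kappa$ is increasing for $\kappa\le h$, so the choice of $\delta$ gives

$$\Lambda\le 2h\,2^{\varepsilon h/2}+2\le n^{\varepsilon/2}$$

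for large $n$.

We now choose the skeleton. If a node fixes at least $k$ zones, the standard parses in $P$ leading to it use at most $q^{m-k}$ pivot vectors. Since $|D|<q^k$, some vector $s$ is used at no such node. Fix this $s$ and write $\rho_w=\rho(t_s,w)$. Then:

$$\text{if }\rho_w\in P\text{ leads to }E,\text{ then }E\text{ fixes fewer than }k\text{ zones.}\tag{1}$$

In the skeleton $t_s$, a variable can depend on two tags only if they belong to the two words just before a pivot or the two words just after it. Partition $A^n$ into $|A|^{4m}$ boxes by fixing the tags of those words, and let $Q$ be one of the boxes. For $w\in Q$, the value of each variable in $\rho_w$ depends on at most one letter of $w$.

Call $w\in Q$ *accepted* if $\rho_w\in P$, and *rejected* otherwise. We say that $w$ follows a path, or leads to a node, if $\rho_w$ does. The *hull* $H(\pi)$ of a path $\pi$ is the smallest box containing all accepted words that follow $\pi$. It is empty if there are none. Since each variable depends on at most one letter, we have:

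$$\begin{gathered}\text{if }w\in H(\pi),\text{ then for each variable }v\text{ there is an accepted }w'\\ \text{that follows }\pi\text{ and has }\rho_{w'}(v)=\rho_w(v).\end{gathered}\tag{2}$$

In particular, every word in $H(\pi)$ follows $\pi$.

**Lemma 10** *Every rejected word lies in a box of rejected words obtained from $Q$, or from a hull, by fixing at most two letters.*

**Proof:** Let $w$ be rejected. If $w$ is outside the hull of the empty path, there is a position at which no accepted word agrees with $w$. Fixing that letter in $Q$ gives the box.

Otherwise we extend a path $\pi$, ending at a node $E$, while maintaining

$$w\in H(\pi)\qquad\text{and}\qquad\rho_w{\downarrow}E\notin F(E).$$

This holds at the root, because (2) shows that $\rho_w$ vanishes outside $V(D)$. The second condition rules out $E=\mathsf{unit}$. The first, together with Lemma 1, rules out $E=\mathsf{empty}$.

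At a factor node, one of the children satisfies the second condition. Moving to it leaves the hull unchanged.

At a case node on $v$, let $E'$ be the child selected by $\rho_w$, and let $\pi'$ be the extended path. Suppose first that $w\in H(\pi')$. By Lemma 1, the assignments of accepted words following $\pi'$ vanish on $V(E)\setminus(V(E')\cup\{v\})$. By (2), so does $\rho_w$. Then $\rho_w{\downarrow}E'\in F(E')$ would imply $\rho_w{\downarrow}E\in F(E)$. Both conditions therefore hold at $E'$, and we continue.

The descent must end, so at some case node we have $w\notin H(\pi')$. Choose a position at which no accepted word following $\pi'$ agrees with $w$. In $H(\pi)$, fix the letter of $w$ at that position, and also the letter on which $v$ depends, if there is one. The resulting box contains $w$. All its words follow $\pi'$, so none is accepted. ∎

**Lemma 11** *There are at most $(|D|+1)^\Lambda\,2^{3|A|k\Lambda\sqrt n}$ distinct nonempty hulls.*

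**Proof:** Let $\pi$ be followed by an accepted word. For a node $E$ on $\pi$, let $I(E)$ be the set of zones whose anchors are in $V(E)$. These sets decrease along $\pi$.

Suppose $I(E)$ cuts an edge $\{j,l\}$ of $T$. The phrase variable for the span between $s_j$ and $s_l$ is both a $j$-variable and an $l$-variable. Whether or not it lies in $V(E)$, Lemma 8 shows that $E$ fixes one of the two zones. By (1), and since $T$ has maximum degree three, $I(E)$ cuts fewer than $3k$ edges. By Lemma 9, the set $I(E)$ changes at most $\Lambda-1$ times along $\pi$.

Anchors are true in every $\rho_w$. So, by Lemma 1, an anchor can leave $V(E)$ in only two ways: it is tested at a case node, or it belongs to the child of a factor node that $\pi$ does not enter. Call the unentered children that contain anchors, together with the last node of $\pi$, the *pieces* of $\pi$. Every word following $\pi$ leads to every piece. No variable tested along $\pi$ occurs in a piece, by the two restrictions in Definition 1.

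Call a zone *free* if its anchor is in a piece that does not fix the zone. The pieces and the tested anchors number at most $\Lambda$ in total. By (1), at most $k\Lambda$ zones are not free.

Let $i$ be a position in a free zone $j$ whose anchor is in the piece $E$. We claim that the $i$th side of $H(\pi)$ is

$$\{w'_i: w'\text{ is accepted and leads to }E\}.\tag{3}$$

The side is contained in (3), because words following $\pi$ lead to $E$. Conversely, take an accepted $w'$ leading to $E$ and an accepted $w$ following $\pi$. Consider the hybrid that equals $\rho_{w'}$ on $V(E)$ and $\rho_w$ elsewhere. It lies in $P$ and retains every value common to $\rho_w$ and $\rho_{w'}$. So it is $\rho_{w''}$ for some accepted $w''\in Q$. It follows $\pi$, since the tested variables are outside $V(E)$.

The branch variable of $\rho_{w'}$ that attaches the tag at position $i$ is a $j$-variable. The anchor of zone $j$ is in $V(E)$ and $E$ does not fix that zone, so Lemma 8 puts this branch variable in $V(E)$. Hence $w''_i=w'_i$, which proves the claim.

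The set (3) depends on $E$ but not on $\pi$. The list of pieces therefore determines which zones are free and all sides of the hull in those zones. There are at most $(|D|+1)^\Lambda$ such lists. The other zones contain at most $3k\Lambda\sqrt n$ positions, each with at most $2^{|A|}$ possible sides. ∎

**Proof of Theorem 5:** Apply Lemmas 10 and 11 to each of the boxes $Q$. The set $\{w:\rho(t_s,w)\notin P\}$ is a union of at most

$$|A|^{4m}\,(n|A|+1)^2\left(1+(|D|+1)^\Lambda\,2^{3|A|k\Lambda\sqrt n}\right)$$

boxes. We have $m\le\sqrt n$, $k\le\log n$, $\Lambda\le n^{\varepsilon/2}$ and $\log|D|\le c\log^2n$. The logarithm of the count is thus $O(n^{1/2+\varepsilon/2}\log n)$, which is less than $n^{1/2+\varepsilon}$ for large $n$. ∎
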